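\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\1{\mathbf 1}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\eps{\varepsilon}
\def\phi{\varphi}

\title{Critical projective stochastic equations and\\ new universality classes of long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projective stochastic equation of Grublyt\.e and Surgailis with coefficients $b_j\sim j^{-1/2}$, which are not square summable, and a kernel $Q$ that is positive on $(0,1)$ and zero elsewhere. The innovations have finite variance. The kernel has locally bounded variation and is comparable to a power $\gamma\in[0,1)$ of the distance to the endpoints. Unless the solution is finitely dependent, its memory is governed by the principal Dirichlet eigenvalue $\theta$ of $-\frac12Q^2\,d^2/dx^2$. For $\theta\ge1/2$ the normalized partial sums tend to Brownian motion. For $\theta<1/2$ they tend to a new self-similar process with index $H=1-\theta$, whose law does not depend on the innovations and whose tails are lighter than Gaussian. Among kernels that are Lipschitz and bounded away from zero on $(0,1)$, the law of this limit determines $Q$. Thus every such kernel with $\theta<1/2$ has a universality class of its own.
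\end{abstract}

\section{Introduction}

A stationary sequence $\{X_t,t\in\Z\}$ with finite variance has \emph{long memory} if its covariances are not absolutely summable. Such sequences are usually classified by the limits of their normalized partial sums. Let $\{\zeta_s\}$ be i.i.d.\ with mean zero and variance one. For the linear process $\sum_{s\le t}b_{t-s}\zeta_s$ with
\begin{equation}\label{bd}
b_j\sim j^{d-1},\qquad 0<d<1/2,
\end{equation}
the limit is fractional Brownian motion with index $H=d+1/2$ \cite{Dav}. Nonlinear functions of such a process lead to Hermite processes \cite{DM,Taq,Sur,HH}. Apart from a constant factor, these limits retain a single integer from the nonlinear function, its rank.

In search of intrinsically nonlinear long memory, Grublyt\.e and Surgailis \cite{GS} introduced \emph{projective stochastic equations}. Their basic example, with a mean $\mu$ included, is
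\begin{equation}\label{eq}
X_t=\mu+\sum_{s\le t}b_{t-s}\,Q\big(\E_{[s+1,t]}X_t\big)\,\zeta_s,
\end{equation}
where $\E_{[s+1,t]}$ is conditional expectation given $\zeta_{s+1},\dots,\zeta_t$. Under \eqref{bd} and mild conditions on $Q$, they proved that the partial sums are close to those of a linear process \cite[Theorem 8.2]{GS}. The memory is then inherited from the coefficients, and only the number $\E Q(X_0)$ is left of the nonlinearity.

This paper shows that the same equation has a regime in which the kernel creates the memory and survives in the limit. We take the critical coefficients $b_j\sim j^{-1/2}$, for which the linear process does not exist, and a kernel that is positive on $(0,1)$ and zero elsewhere. Let $\theta$ be the smallest eigenvalue of
\begin{equation}\label{eig}
-\tfrac12Q^2\phi''=\theta\phi,\qquad \phi(0)=\phi(1)=0 .
\end{equation}
Under the regularity and nondegeneracy conditions (A1)--(A3) of Section 2 we prove the following.
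\begin{enumerate}
\item[(a)] If $\theta<1/2$, there is a slowly varying function $L$ such that $\mathrm{Cov}(X_0,X_t)\asymp t^{-2\theta}L(t)^2$ and
\[
\frac1{n^{H}L(n)}\sum_{t=1}^{[n\tau]}(X_t-\mu)\ \to_{D[0,1]}\ Z_Q(\tau),\qquad H=1-\theta .
\]
The process $Z_Q$ is self-similar with stationary increments, and its law depends only on $Q$. If $\theta\ge1/2$, the limit is Brownian motion.
\item[(b)] For $\theta<1/2$ we have $-\log\P(\pm Z_Q(1)\ge x)\asymp x^{1/\theta}$ as $x\to\infty$. These tails are lighter than Gaussian. In particular, $Z_Q(1)$ is not infinitely divisible and does not have the law of any finite sum of multiple Wiener integrals.
\item[(c)] Let $\theta<1/2$, and let $Q$ be Lipschitz and bounded away from zero on $(0,1)$. Then the increments of $Z_Q$ on any interval determine its driving Brownian motion on that interval. Within this class of kernels the law of $Z_Q$, even up to a positive factor, determines $Q$.
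\end{enumerate}
So the partial sums forget the mean, the law of the innovations and any finite number of coefficients, yet in case (c) they remember the entire nonlinear function. Each $H\in(1/2,1)$ carries an infinite-dimensional family of universality classes.

The mechanism is as follows. For fixed $t$, the projections $\E_{[t-k+1,t]}X_t$, $k\ge0$, form a Markov chain that freezes on leaving $(0,1)$. In the time $\log k$ it behaves like the diffusion $dY=Q(Y)\,dW$, so it is still moving at lag $k$ with probability about $k^{-\theta}$. Only on this event does $X_t$ depend on the earlier past. That past fixes a threshold $\xi$ such that the diffusion ends at $1$ if it starts above $\xi$, and at $0$ otherwise. Averaging over the recent innovations leads to
\begin{equation}\label{Z}
Z_Q(\tau)=\lim_{\eps\to0}\ \eps^{-\theta}\int_0^\tau G(\xi_{t,\eps})\,dt ,
\end{equation}
where $\xi_{t,\eps}$ is the threshold at rescaled time $t$ and lag $\eps$, and $G$ is a multiple of $\phi'$.

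Section 2 solves the equation. Section 3 constructs the thresholds and studies the chain conditioned to survive. Statements (a), (b) and (c) are proved in Sections 4, 5 and 6, and Section 7 gives examples.

We now comment on related work. The fractionally integrated nonlinear processes of \cite{WS} have fractional Brownian limits. Large families of self-similar processes were built from multiple Wiener integrals by Dobrushin \cite{Dob}. Bai and Taqqu \cite{BT} obtained generalized Hermite processes as limits of Volterra series; there the limit lies in one chaos, and its index is read from the homogeneity of the coefficients.

The closest ideas come from log-correlated fields. The exit problem for Brownian motion in an interval gives the dimension of the two-valued sets of the Gaussian free field \cite{ASW,SSV}. The renormalization in \eqref{Z} resembles that of imaginary multiplicative chaos \cite{JSW}. Tail exponents tied to the scaling index as in (b) are known for that chaos, for the critical Ising magnetization \cite{CGN} and for the true self-repelling motion \cite{Dum}. Diffusions in logarithmic time also describe the two-dimensional nonlinear stochastic heat equation \cite{DG}. We use no results from these papers, and we know of no earlier version of (a) or (c).

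Some questions remain open. Kernels that vanish linearly at the endpoints, such as the triangular kernel simulated in \cite{GS}, are not covered. We also do not know whether (c) holds for discontinuous or degenerate kernels, up to changes on null sets.

\section{Critical projective equations and their properties}

Throughout, $\{\zeta_s\}$ are i.i.d.\ with $\E\zeta_0=0$ and $\E\zeta_0^2=1$. Put $\F_{[s,t]}=\sigma\{\zeta_u:s\le u\le t\}$ and $\F_t=\F_{(-\infty,t]}$. Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Karamata's theorem and Potter's bounds \cite{BGT}, and standard stochastic calculus \cite{RY}, are used freely.

Let $I=(0,1)$, $\mu\in I$ and $\rho(x)=\mathrm{dist}(x,\R\setminus I)$. Any other bounded interval reduces to $I$ by an affine change of $X_t$. We assume:
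\begin{itemize}
\item[(A1)] $Q=0$ outside $I$, $Q$ has bounded variation on compact subintervals of $I$, and $Q\asymp\rho^\gamma$ on $I$ for some $0\le\gamma<1$.
\item[(A2)] $b_j>0$ for all $j\ge0$, and $b_j\sim j^{-1/2}$.
\end{itemize}
A constant factor in (A2) can be absorbed in $Q$. For $k\ge\ell\ge0$ define
\begin{equation}\label{chain}
M^t_{\ell,\ell}(x)=x,\qquad M^t_{\ell,k+1}(x)=M^t_{\ell,k}(x)+b_kQ\big(M^t_{\ell,k}(x)\big)\zeta_{t-k},
\end{equation}
and let $M^t_k=M^t_{0,k}(\mu)$. We drop $t$ when only the distribution matters. Put $p_k=\P(M_k\in I)$. Our last assumption is
\begin{itemize}
\item[(A3)] $p_k>0$ for all $k$.
\end{itemize}
It holds whenever $0$ is in the support of $\zeta_0$. If it fails, the solution below depends on finitely many innovations. Conditions (A1)--(A3) are in force from now on. We write $\nu_k$ for the law of $M_k$ given $M_k\in I$.

As in \cite{GS}, a solution of \eqref{eq} is required to be a projective process. This means $X_t=\mu+\sum_{s\le t}g_{s,t}\zeta_s$, where $g_{s,t}$ is $\F_{[s+1,t]}$-measurable and $\sum_s\E g_{s,t}^2<\infty$.

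\begin{proposition}\label{exist}
The martingale \eqref{chain} converges a.s.\ and in $L^2$ to a limit $M^t_{\ell,\infty}(x)\notin I$. Equation \eqref{eq} has the unique solution $X_t=M^t_\infty$, with $g_{s,t}=b_{t-s}Q(M^t_{t-s})$. It is stationary and ergodic. Moreover,
\begin{equation}\label{over}
\omega_\ell:=\sup_{x\in[0,1]}\big\|\sup_{k\ge\ell}\mathrm{dist}(M_{\ell,k}(x),I)\big\|\to0,\qquad\ell\to\infty .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x\in[0,1]$ and $K>\ell$. Let $\Delta$ be the largest absolute increment of the chain up to lag $K$, and let
\[
v=\E(M_{\ell,K}(x)-x)^2=\sum_{\ell\le k<K}b_k^2\,\E Q^2(M_{\ell,k}(x)).
\]
The chain freezes on leaving $I$, so its distance from $I$ is at most $\Delta$. Hence $v\le2+2\E\Delta^2$. Summing the squares of the increments larger than $\delta$ gives
\[
\E\Delta^2\le\delta^2+v\,\E\big[\zeta_0^2;\ \|Q\|_\infty\sup\nolimits_{k\ge\ell}b_k\,|\zeta_0|>\delta\big].
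\]
For large $\delta$ the last expectation is at most $1/4$, so $v\le C$ uniformly in $x,\ell,K$. Letting $\ell\to\infty$ and then $\delta\to0$ in the same inequality gives \eqref{over}.

The martingale therefore converges, and $\sum_kb_k^2Q^2(M_{\ell,k}(x))<\infty$ a.s. Since $\sum b_k^2=\infty$, the limit is not in $I$. We have $\E_{[s+1,t]}M^t_\infty=M^t_{t-s}$, so $M^t_\infty$ solves \eqref{eq}. Conversely, the projections of any solution obey \eqref{chain}, as in \cite[Proposition 4.2]{GS}. The solution is a Bernoulli shift, hence stationary and ergodic.
\end{proof}

Let $A_{s,t}=\{M^t_{t-s}\in I\}\in\F_{[s+1,t]}$, so that $0\le g_{s,t}\le Cb_{t-s}\1_{A_{s,t}}$. If $t_0\le t_1\le\dots\le t_m$, then $A_{t_0,t_i}\subset A_{t_{i-1},t_i}$, and the latter events are independent. This gives the basic inequality
\begin{equation}\label{renew}
\P\Big(\bigcap_{i=1}^mA_{t_0,t_i}\Big)\le\prod_{i=1}^mp_{t_i-t_{i-1}} .
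\end{equation}

We also need to know that a chain near an endpoint soon freezes.

\begin{lemma}\label{bdry}
Let $\alpha=\min(1/2,2-2\gamma)$. For each $\eta\in(0,1]$, uniformly in $x\in I$,
\[
\P\big(M_{\ell,[(1+\eta)\ell]}(x)\in I\big)\le C\eta^{-1}\rho(x)^\alpha+o(1),\qquad\ell\to\infty .
\]
\end{lemma}

\begin{proof}
Put $e=\ell^{-1/(2-2\gamma)}$. For $\ell\le k\le3\ell$ and $y\in I$,
\[
b_kQ(y)\asymp\ell^{-1/2}\rho(y)^\gamma=\rho(y)\,(e/\rho(y))^{1-\gamma}.
\]
By dominated convergence, $\E(1\pm a\zeta_0)_+^\alpha=1-\frac12\alpha(1-\alpha)a^2+o(a^2)$ as $a\to0$. Also $\rho(y+z)\le(\rho(y)\pm z)_+$, with the sign determined by the endpoint nearest to $y$. Hence there is $K$ such that, when $\rho(y)\ge Ke$,
\[
\E\rho(y+b_kQ(y)\zeta_0)^\alpha\le\rho(y)^\alpha-c\ell^{-1}\rho(y)^{\alpha+2\gamma-2}\le\rho(y)^\alpha-c/\ell .
\]
By optional stopping, the expected number of steps needed to go from $y$ to $\{\rho<Ke\}$, counted up to lag $2\ell$, is at most $C\ell\rho(y)^\alpha$.

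Choose $z_0>0$ with $\P(\pm\zeta_0>z_0)>0$ for both signs. In $\{0<\rho<Ke\}$, a step towards the nearest endpoint with $|\zeta|>z_0$ either leaves $I$ or lowers $(\rho/e)^{1-\gamma}$ by a fixed amount. So there are $N$ and $q>0$, independent of $\ell$, such that from this set the chain leaves $I$ within $N$ steps with probability at least $q$. Call these $N$ steps an attempt. At its end, $\E\rho^\alpha\le(Ke+CN\ell^{-1/2})^\alpha=o(1)$.

Thus $m$ successive attempts, with the waiting times before them, take on average at most $C\ell\rho(x)^\alpha+m\,o(\ell)$ steps before lag $2\ell$. By Markov's inequality, the probability in the lemma is at most $(1-q)^m+C\eta^{-1}\rho(x)^\alpha+m\,o(1)$. Let $\ell\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Diffusion approximation}

Let $B$ be a two-sided Brownian motion. Let $\G_{[s,t]}$ be generated by its increments on $[s,t]$, and put $\G_t=\G_{(-\infty,t]}$ and $B^t(v)=B(t)-B(t-v)$. For $t\in\R$, $\eps>0$ and $x\in[0,1]$ consider
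\begin{equation}\label{sde}
Y^t_{\eps,u}(x)=x+\int_\eps^uv^{-1/2}Q\big(Y^t_{\eps,v}(x)\big)\,dB^t(v),\qquad u\ge\eps .
\end{equation}
In the time $\log(u/\eps)$ this is $dY=Q(Y)\,dW$. Every solution stays in $[0,1]$, because $Q$ vanishes outside $I$. It is therefore a bounded martingale, absorbed at $0$ and $1$.

A weak solution exists by time change. By Nakao's theorem \cite{Nak}, pathwise uniqueness holds for a bounded diffusion coefficient that has locally bounded variation and is bounded away from zero. Applied on compact subintervals of $I$, it shows that \eqref{sde} has a unique strong solution and that solutions with different starting points do not cross. We use jointly measurable versions.

The limit $Y^t_{\eps,\infty}(x)$ equals $1$ with probability $x$, and $0$ otherwise. Hence the \emph{threshold}
\[
\xi_{t,\eps}=\inf\{x\in\mathbb Q\cap[0,1]:\ Y^t_{\eps,\infty}(x)=1\}
\]
is uniform on $(0,1)$ and $\G_{t-\eps}$-measurable. For each $x$ and $u\ge\eps$, almost surely,
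\begin{equation}\label{flow}
Y^t_{\eps,\infty}(x)=\1(x>\xi_{t,\eps})=\1\big(Y^t_{\eps,u}(x)>\xi_{t,u}\big).
\end{equation}
This is a pathwise form of Siegmund duality \cite{Sie}.

Give $H^1_0(I)$ the inner product $\int f'g'$. Since $f^2\le\rho\int f'^2$ and $\int_I\rho Q^{-2}<\infty$, this space embeds compactly in $L^2(I,Q^{-2}dx)$. It therefore has an orthonormal basis $\phi_1,\phi_2,\dots$ of solutions of \eqref{eig}, with eigenvalues $0<\theta=\theta_1<\theta_2\le\dots\to\infty$ and with $\phi=\phi_1>0$ on $I$. Extend the $\phi_j$ by zero outside $I$. It\^o's formula gives
\begin{equation}\label{ito}
\E\phi_j(Y^t_{\eps,u}(x))=(u/\eps)^{-\theta_j}\phi_j(x).
\end{equation}
The functions $1,\phi_1',\phi_2',\dots$ form an orthonormal basis of $L^2(I)$, and
\begin{equation}\label{dual}
\E[\phi_j'(\xi_{t,\eps})\mid\G_{t-u}]=(u/\eps)^{-\theta_j}\phi_j'(\xi_{t,u}),\qquad u\ge\eps .
\end{equation}
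Indeed, by \eqref{flow}, $\E[f(\xi_{t,\eps})|\G_{t-u}]=(Tf)(\xi_{t,u})$ for a contraction $T$ of $L^2(I)$ with $T\1_{[0,x)}(y)=\P(Y^t_{\eps,u}(x)>y)$. Relation \eqref{ito} says that $\langle T\1_{[0,x)},\phi_j'\rangle=(u/\eps)^{-\theta_j}\langle\1_{[0,x)},\phi_j'\rangle$. Also $T^*1=1$, since the thresholds are uniform. So $T^*$ is diagonal in the above basis, and $T=T^*$.

Let $B_n$ be the two-sided process with $B_n(0)=0$ and $B_n(\tau)-B_n(\tau')=n^{-1/2}\sum_{n\tau'<s\le n\tau}\zeta_s$. We write $\Rightarrow$ for convergence in law.

\begin{proposition}\label{diff}
Let $t_n/n\to t$, $\ell_n/n\to\eps>0$ and $x_n\to x$ in $[0,1]$. Let $k_n/n\to u>\eps$, or let $k_n=u=\infty$. Then
\[
\big(B_n,M^{t_n}_{\ell_n,k_n}(x_n)\big)\Rightarrow\big(B,Y^t_{\eps,u}(x)\big),
\]
jointly for any finite number of such sequences.
\end{proposition}

\begin{proof}
Consider the martingales $M^{t_n}_{\ell_n,[nv]\vee\ell_n}(x_n)$ and $n^{-1/2}\sum_{0\le k<[nv]}\zeta_{t_n-k}$, indexed by $v$. They satisfy the Lindeberg condition, their squares are uniformly integrable on bounded intervals, and their predictable brackets change by $O(1/n)$ per step. So they are $C$-tight together with their brackets \cite[Chapter VI]{JS}. Any limit is a pair $(Y,B^t)$ of continuous martingales whose brackets are the limits of the discrete ones. We may assume that the convergence is almost sure and locally uniform.

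By \eqref{over}, $Y$ stays in $[0,1]$, so it is absorbed at the endpoints. While $Y\in I$, the density of $\langle Y\rangle$ is positive, because $Q$ is locally bounded below. By the occupation time formula, $Y$ spends no time at the countably many discontinuities of $Q$ in $I$. Passing to the limit in the brackets gives, for $v\ge\eps$,
\[
d\langle Y\rangle_v=v^{-1}Q^2(Y_v)\,dv,\qquad d\langle Y,B^t\rangle_v=v^{-1/2}Q(Y_v)\,dv
\]
up to absorption. Afterwards both sides vanish. The difference of the two sides of \eqref{sde} thus has zero bracket, so $Y$ is the strong solution. As this is a function of $B$, the convergence is joint.

For $u=\infty$, note that for $y\in I$
\[
\E(M_{k,\infty}(y)-y)^2=y(1-y)-\E[M_{k,\infty}(y)(1-M_{k,\infty}(y))]\le\rho(y)+\omega_k+\omega_k^2 .
\]
Therefore $\limsup_n\|M_{\ell_n,\infty}(x_n)-M_{\ell_n,[nv]}(x_n)\|^2\le\E\rho(Y_v)$, which tends to zero as $v\to\infty$.
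\end{proof}

The next result identifies the chain conditioned to survive. Its first step is a Lyapunov argument of the kind used for quasi-stationary distributions in \cite{CV}.

\begin{proposition}\label{yaglom}
The sequence $p_k$ is regularly varying with index $-\theta$. The function $\phi Q^{-2}$ is integrable on $I$, and $\nu_k$ converges weakly to the probability measure $\nu(dx)=c\,\phi(x)Q^{-2}(x)\,dx$. For every $\delta>0$,
\begin{equation}\label{supsurv}
\sup_x\P(M_{j,k}(x)\in I)\le C_\delta(k/j)^{-\theta+\delta},\qquad1\le j\le k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $I_0=(1/4,3/4)$ and $m_k=\P(M_k\in I_0)$. Choose $0<z_0<z_1$ with $\P(z_0<\pm\zeta_0<z_1)>0$ for both signs. At large lags, steps towards $1/2$ with $z_0<|\zeta|<z_1$ are shorter than $1/4$. Since $\sum b_k=\infty$, such steps bring the chain from any point of $I$ into $I_0$, and then keep it there. By (A3), $m_k>0$ for all large $k$.

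The process $Y$ is a time-changed Brownian motion whose speed is locally bounded above and below. Hence $\P(Y_{1,2}(x)\in I_0)>0$ for all $x\in I$. By Proposition \ref{diff} and compactness, each compact $K\subset I$ has a constant $c_K>0$ with
\[
\P(M_{k,k'}(x)\in I_0)\ge c_K,\qquad x\in K,\quad k'\in\{2k,2k+1\},\quad k\text{ large}.
\]
Let $c_0$ be this constant for the closure of $I_0$. By Lemma \ref{bdry}, choose $K$ so that $\P(M_{k,k'}(x)\in I)\le c_0/2$ for $x\notin K$ and large $k$. Then $m_{k'}\ge c_0m_k$ and $p_{k'}\le c_0p_k/2+m_{k'}/c_K$. Thus $p_{k'}/m_{k'}\le\frac12p_k/m_k+1/c_K$, so $p_k/m_k$ is bounded for large $k$. Consequently
\begin{equation}\label{apriori}
p_k\le C\,\E\phi(M_k),\qquad p_k\le Cp_{2k}.
\end{equation}

\emph{Step 2.} By \eqref{apriori}, every sequence $n\to\infty$ has a subsequence along which, for all rational $u>0$, the ratios $p_{[nu]}/p_n$ converge to a finite limit $P(u)$ and the measures $\P(M_{[nu]}\in\cdot)/p_n$ converge vaguely on $I$ to a measure $\lambda_u$. Moreover $\lambda_u(I)\le P(u)\le C\lambda_u(\phi)$.

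By Proposition \ref{diff} and \eqref{ito}, $\E\phi_j(M_{[nv],[nu]}(x))\to(u/v)^{-\theta_j}\phi_j(x)$ uniformly in $x$. Hence $u^{\theta_j}\lambda_u(\phi_j)$ does not depend on $u$. On the other hand, $|\lambda_u(\phi_j)|\le C_j\lambda_u(\phi)=O(u^{-\theta})$. Letting $u\to0$ shows that $\lambda_u(\phi_j)=0$ for $j\ge2$. So, for $f\in H^1_0(I)$,
\[
\lambda_u(f)=\lambda_u(\phi)\int f'\phi'=2\theta u^{-\theta}\lambda_1(\phi)\int f\phi Q^{-2}.
\]
Here $\lambda_1(\phi)>0$, because $P(1)=1$. Thus $\phi Q^{-2}$ is integrable and $\lambda_u=au^{-\theta}\nu$ for some $a>0$.

By Lemma \ref{bdry}, mass near the endpoints at lag $[nv]$ does not survive to lag $[nu]$ when $v<u$. This gives $au^{-\theta}\le P(u)\le\lambda_v(I)=av^{-\theta}$. Hence $P(u)=au^{-\theta}$ and $a=1$. The limits do not depend on the subsequence, and $p_k$ is monotone. This proves the first two assertions.

\emph{Step 3.} Let $\bar p_i=\limsup_j\sup_x\P(M_{j,2^ij}(x)\in I)$. Split according to whether the chain is near an endpoint at lag $2^ij$. Lemma \ref{bdry}, Proposition \ref{diff} and \eqref{ito} give
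\[
\bar p_{i+1}\le2^{-\theta-1}\bar p_i+C\limsup_j\sup_x\E\phi(M_{j,2^ij}(x))\le2^{-\theta-1}\bar p_i+C2^{-i\theta}.
\]
Hence $\bar p_i\le C2^{-i\theta}$. Fix $i$ with $\bar p_i<2^{-i(\theta-\delta)}$. Iterating by the Markov property gives \eqref{supsurv}.
\end{proof}

Finally, define
\begin{equation}\label{Gdef}
G(y)=\int\big(\1(x>y)-x\big)\,\nu(dx),\qquad0\le y\le1 .
\end{equation}
This function is continuous and strictly decreasing, with $G(0)-G(1)=1$ and $\int_0^1G=0$. Its derivative is a positive multiple of $\phi''$, so $G$ is a positive multiple of $\phi'$.

\section{Long memory}

Write $S_n=\sum_{t=1}^n(X_t-\mu)$ and
\[
r(h)=\mathrm{Cov}(X_0,X_h)=\sum_{k\ge0}\E[g_{-k,0}\,g_{-k,h}],\qquad a_k=\E g_{0,k},\qquad\sigma_n=\sum_{k=0}^na_k .
\]
The kernel $Q$ is bounded and $\nu$-a.e.\ continuous. So Proposition \ref{yaglom} gives $a_k=b_kp_k\nu_k(Q)\sim\nu(Q)k^{-1/2}p_k$.

\begin{lemma}\label{two}
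We have $0\le\E[g_{-k,0}\,g_{-k,h}]\le Ca_kb_{k+h}p_h$ for all $k,h\ge0$. Moreover, $\E[g_{-k,0}\,g_{-k,h}]\sim a_ka_h$ as $h/(k+1)\to\infty$.
\end{lemma}

\begin{proof}
The bound follows from \eqref{renew}. Let $\tilde\P$ have density $g_{-k,0}/a_k\le C\1_{A_{-k,0}}/p_k$. Since $M^h_h$ is independent of $\F_0$,
\begin{equation}\label{twoeq}
\E[g_{-k,0}\,g_{-k,h}]=a_kb_{k+h}p_h\int\tilde\E\,Q(M^h_{h,h+k}(x))\,\nu_h(dx).
\end{equation}
For $j=2^i-1<k$ put $j'=\min(2j+1,k)$ and $D_j=M^h_{h,h+j'}(x)-M^h_{h,h+j}(x)$. Condition on $\F_{[1-j',0]}$ and use \eqref{supsurv}; then condition on $\F_{[1-j,0]}$. With Potter's bound this gives
\[
\tilde\E|D_j|\le C\,\frac{p_j}{p_k}\Big(\frac k{j'}\Big)^{-\theta+1/8}\Big(\frac{j'}h\Big)^{1/2}\le C\Big(\frac k{j'}\Big)^{1/4}\Big(\frac{j'}h\Big)^{1/2}.
\]
Summing over $i$, we get $\tilde\E|M^h_{h,h+k}(x)-x|\le C(k/h)^{1/2}$ uniformly in $x$. So the law of $M^h_{h,h+k}(x)$ under $\nu_h\otimes\tilde\P$ tends to $\nu$, and the integral in \eqref{twoeq} tends to $\nu(Q)$.
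\end{proof}

The main result of this section is the following theorem.

\begin{theorem}\label{main}
Assume (A1)--(A3) and $\theta<1/2$, and put $H=1-\theta$.

(i) $r(h)\asymp p_h^2$. In particular, $\{X_t\}$ has long memory.

(ii) For each $\tau\in\R$, the variables $Z_\eps(\tau)=\eps^{-\theta}\int_0^\tau G(\xi_{t,\eps})\,dt$ converge in $L^2$ as $\eps\to0$. The limit $Z=Z_Q$ is a nonzero $H$-self-similar process with stationary increments and a continuous version. It satisfies
\begin{equation}\label{pred}
\E[Z(\tau)\mid\G_{-u}]=\int_0^\tau(t+u)^{-\theta}G(\xi_{t,t+u})\,dt,\qquad\tau,u\ge0 .
\end{equation}

(iii) For every $T>0$, $\ (np_n)^{-1}S_{[n\tau]}\to_{D[0,T]}Z(\tau)$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{two} and Karamata's theorem,
\[
r(h)\le Cp_h\Big(h^{-1/2}\sigma_h+\sum_{k>h}p_k/k\Big)\le Cp_h^2 .
\]
For a small $\delta>0$, the terms $k\le\delta h$ give $r(h)\ge ca_h\sigma_{[\delta h]}\ge cp_h^2$. Since $2\theta<1$, we also obtain
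\begin{equation}\label{var}
\|S_n\|\asymp np_n .
\end{equation}

(ii) and (iii). We have $X_t=M^t_{\ell,\infty}(M^t_\ell)$, and $M^t_\ell$ is independent of $\F_{t-\ell}$. Therefore
\begin{equation}\label{far}
\E[X_t|\F_{t-\ell}]-\mu=p_\ell V^\ell_t,\qquad V^\ell_t=\int\big(M^t_{\ell,\infty}(x)-x\big)\nu_\ell(dx),\qquad\|V^\ell_t\|\le C .
\end{equation}
The remainders $X_t-\E[X_t|\F_{t-\ell}]$ are orthogonal at distances of $\ell$ or more. By \eqref{var} and \eqref{far}, their sum over a block of length at most $\ell$ has norm at most $C\ell p_\ell$. Take $\ell=[\eps n]$, and sum over even and odd blocks separately. For $\tau>0$ this gives
\begin{equation}\label{approx}
\limsup_n\ (np_n)^{-2}\Big\|S_{[n\tau]}-p_\ell\sum_{t=1}^{[n\tau]}V^\ell_t\Big\|^2\le C(\tau+\eps)\eps^{1-2\theta}.
\end{equation}

Next we claim that, jointly for finitely many pairs $(\eps,\tau)$,
\begin{equation}\label{cut}
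\frac{p_\ell}{np_n}\sum_{t=1}^{[n\tau]}V^\ell_t\ \Rightarrow\ \eps^{-\theta}\int_0^\tau\!\!\int\big(Y^t_{\eps,\infty}(x)-x\big)\nu(dx)\,dt=Z_\eps(\tau).
\end{equation}
The equality follows from \eqref{flow} and \eqref{Gdef}. Also $p_\ell/p_n\to\eps^{-\theta}$. Up to these deterministic factors, each side is an average over $(t,x)$. Replace it by the average over $m$ i.i.d.\ samples of $(t,x)$, independent of the noise. The $L^2$ error is $O(m^{-1/2})$, uniformly in $n$. Since $\nu_\ell$ tends to $\nu$, the samples can be coupled so that the pairs $(t/n,x)$ converge a.s. Apply Proposition \ref{diff} conditionally on the samples, and then let $m\to\infty$. This proves \eqref{cut}.

By \eqref{approx}, \eqref{cut} and Fatou's lemma, $\|Z_\eps(\tau)-Z_{\eps'}(\tau)\|\le C_\tau\eps^{1/2-\theta}$ for $\eps'<\eps<1$. So $Z(\tau)$ exists for $\tau>0$, and by translation for all $\tau$. The same two relations give convergence of the finite-dimensional distributions \cite[Theorem 3.2]{Bil}. By \eqref{var} and Potter's bound, there is $\delta>0$ with $\|S_m\|^2/(np_n)^2\le C_T(m/n)^{1+\delta}$ for $m\le nT$. This gives tightness and continuity of the limit.

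Translating $B$ translates $\xi_{t,\eps}$ in $t$. Replacing $B$ by $c^{-1/2}B(c\,\cdot)$ turns $\xi_{t,\eps}$ into $\xi_{ct,c\eps}$, and hence $Z$ into $c^{-H}Z(c\,\cdot)$. So $Z$ is $H$-self-similar with stationary increments. Formula \eqref{pred} follows from \eqref{dual} with $j=1$, and it shows that $Z\ne0$.
\end{proof}

For the remaining values of $\theta$ we use two known results. Let $W_t=W(\zeta_t,\zeta_{t-1},\dots)$ be centered. By Peligrad, Utev and Wu \cite{PUW}, for $q\ge2$,
\begin{equation}\label{puw}
\Big\|\max_{m\le n}\Big|\sum_{t=1}^mW_t\Big|\Big\|_q\le C_q\sqrt n\Big(\|W_0\|_q+\sum_{j=1}^nj^{-1/2}\|\E[W_j|\F_0]\|_q\Big).
\end{equation}
By Peligrad and Utev \cite[Theorem 1.1]{PU}, if the bracket on the right stays bounded for $q=2$, then $n^{-1/2}\sum_{t\le n\tau}W_t$ converges in $D[0,1]$ to a Brownian motion with variance $\lim_nn^{-1}\|\sum_{t\le n}W_t\|^2$.

\begin{theorem}\label{short}
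Assume (A1)--(A3) and $\theta\ge1/2$. Then $r(h)\sim a_h\sigma_h$, and $S_{[n\tau]}/\|S_n\|$ converges in $D[0,1]$ to standard Brownian motion. If $\sigma_\infty<\infty$, which holds when $\theta>1/2$, then $\|S_n\|^2\sim cn$. Otherwise $\|S_n\|^2\sim n\sigma_n^2$.
\end{theorem}

\begin{proof}
Now $\sigma_n$ is slowly varying and $na_n=o(\sigma_n)$. By Lemma \ref{two}, the terms $k>\delta h$ contribute at most $C_\delta p_h^2=o(a_h\sigma_h)$ to $r(h)$. The other terms contribute $a_h\sigma_{[\delta h]}$, up to a factor that is close to $1$ for small $\delta$ and large $h$. Hence $r(h)\sim a_h\sigma_h$.

If $\sigma_\infty<\infty$, the covariances are positive and summable, and $\sum j^{-1/2}p_j<\infty$. By \eqref{far}, the result of \cite{PU} applies.

If $\sigma_\infty=\infty$, then $2\sum_{h\le n}r(h)\sim\sigma_n^2$, so $\|S_n\|^2\sim n\sigma_n^2$. Also $\E[S_n\sum_{t=1}^n\zeta_t]=\sum_{j<n}\sigma_j\sim n\sigma_n$. Hence $\|S_n-\sigma_n\sum_{t=1}^n\zeta_t\|=o(\sqrt n\sigma_n)$, which gives convergence of the finite-dimensional distributions.

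For tightness write $X_t=X_t'+X_t''$, where $X_t'=\1(X_t\ge1)$ and $|X_t''|=\mathrm{dist}(X_t,I)$. The conditioning used in \eqref{far} gives
\begin{equation}\label{split}
\|\E[X_j'|\F_0]-\E X_j'\|_\infty\le p_j,\qquad\|\E[X_j''|\F_0]-\E X_j''\|\le\omega_jp_j .
\end{equation}
By \eqref{puw} and \eqref{over}, the maximal centered partial sum of $X''$ up to time $n$ is $o(\sqrt n\sigma_n)$ in $L^2$. By \eqref{puw} with $q=4$, a centered sum of $m\le n$ consecutive terms of $X'$ has fourth moment at most $Cm^2\sigma_n^4$. Tightness follows.
\end{proof}

\begin{remark}
If $\theta<1/2$, then \eqref{puw} and \eqref{split} show that the maximal centered partial sum of $X''$ is $o(np_n)$ in $L^2$. So Theorem \ref{main}(iii) also holds for the centered binary sequence $X_t'-\E X_t'$.
\end{remark}

\section{Tails of the limit process}

\begin{theorem}\label{tails}
Let $Q$ satisfy (A1), with $\theta<1/2$. Then, for both signs and all large $x$,
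\[
\exp(-Cx^{1/\theta})\le\P(\pm Z(1)\ge x)\le\exp(-cx^{1/\theta}).
\]
\end{theorem}

\begin{proof}
The law of $Z$ depends only on $Q$. We may therefore use Theorem \ref{main} with $\zeta_0$ uniform on $[-\sqrt3,\sqrt3]$. Then (A3) holds and $X_t$ is bounded.

\emph{Upper bound.} Put $\Gamma_{s,n}=\sum_{t=s}^ng_{s,t}\ge0$ and $d=1/2-\theta$. By \eqref{renew}, with $t_0=0$,
\[
\E\Gamma_{0,n}^m\le C^mm!\sum_{0\le t_1\le\dots\le t_m\le n}\ \prod_{i=1}^mb_{t_i}p_{t_i-t_{i-1}} .
\]
Divide the sum by $(\sqrt np_n)^m$ and let $n\to\infty$. Since $1/2+\theta<1$, Potter's bound and dominated convergence give the limit
\[
\int_{0<t_1<\dots<t_m<1}\prod_{i=1}^mt_i^{-1/2}(t_i-t_{i-1})^{-\theta}\,dt=\frac1{md}\prod_{i=1}^{m-1}\mathrm B(id,1-\theta)\le C^m(m!)^{\theta-1},
\]
where $\mathrm B$ is the beta function. Hence
\begin{equation}\label{Gam}
\limsup_n\|\Gamma_{0,n}\|_m/(\sqrt np_n)\le Cm^\theta\le C\sqrt m .
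\end{equation}
Since $|X_t-M^t_t|\le C\1_{A_{0,t}}$, we have
\[
|S_n|\le U:=\Big|\sum_{s=1}^n\zeta_s\Gamma_{s,n}\Big|+C\sum_{t=1}^n\1_{A_{0,t}} .
\]
The first sum is a backward martingale, and $\|\Gamma_{s,n}\|_m\le\|\Gamma_{0,n}\|_m$. For martingale differences $D_i$ and $m\ge2$, Rio's inequality \cite{Rio} states that $\|\sum D_i\|_m^2\le(m-1)\sum\|D_i\|_m^2$. By \eqref{renew}, the $m$th moment of the second sum is at most $m!(Cnp_n)^m$. Together with \eqref{Gam}, these facts give
\begin{equation}\label{Umom}
\limsup_n\E\big(U/(np_n)\big)^m\le C^mm!,\qquad m\ge1 .
\end{equation}
The variable $U$ is $\F_{[1,n]}$-measurable. So $|S_{mn}|\le U_1+\dots+U_m$, where the $U_i$ are independent translates of $U$. By the multinomial formula and Fatou's lemma,
\[
\E|Z(m)|^m\le\binom{2m-1}mC^mm!\le(Cm)^m .
\]
Self-similarity gives $\|Z(1)\|_m\le Cm^{1-H}=Cm^\theta$. The upper bound follows from Markov's inequality.

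\emph{Lower bound.} Fix a sign and $m\ge2$, and let $n$ be large. Let $\tilde\P$ have density $L_{mn}$, where $L_k=\prod_{s=1}^k(1\pm n^{-1/2}\zeta_s)$. Under $\tilde\P$ the innovations are independent. Their mean is $\pm n^{-1/2}$ for $1\le s\le mn$, and zero otherwise. Hence
\[
\pm\tilde\E S_{mn}=n^{-1/2}\sum_{s=1}^{mn}\tilde\E\,\Gamma_{s,mn}\ge(m-1)\sqrt n\,\E[L_n\Gamma_{0,n}].
\]
The norms $\|L_n\|$ and $\|L_n^{-1}\|$ are bounded. Also $\E\Gamma_{0,n}=\sigma_n\asymp\sqrt np_n$, and
\[
(\E\Gamma_{0,n})^2\le\E[L_n\Gamma_{0,n}]\,\|L_n^{-1}\|\,\|\Gamma_{0,n}\|.
\]
So \eqref{Gam} gives $\pm\tilde\E S_{mn}\ge cmnp_n$. By \eqref{Umom}, $\tilde\E S_{mn}^2\le m^2\E[L_nU^2]\le C(mnp_n)^2$.

By the Paley--Zygmund inequality, the event $A=\{\pm S_{mn}\ge c_1mnp_n\}$ has $\tilde\P(A)\ge c_2$, with $c_1,c_2>0$ independent of $m$. Moreover $\tilde\P(A)^2\le\P(A)\,\E L_{mn}^2\le e^m\P(A)$. Letting $n\to\infty$ and using self-similarity, we get $\P(\pm Z(1)\ge c_1m^\theta)\ge c_2^2e^{-m}$.
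\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{tails}, $Z(1)$ is not infinitely divisible, and it does not have the law of any element of a finite sum of Wiener chaoses.
\end{corollary}

\begin{proof}
A nonconstant variable $F$ of either kind satisfies $\P(|F|>x)\ge e^{-Cx^2}$ for large $x$; see \cite[Theorem 26.1]{Sato} and \cite[Theorem 6.12]{Jan}. But $1/\theta>2$.
\end{proof}

\section{Identification of the kernel}

Call $Q$ \emph{regular} if it vanishes outside $I$, is Lipschitz on $I$, and satisfies $\inf_IQ>0$. Regular kernels satisfy (A1) with $\gamma=0$.

\begin{theorem}\label{rigid}
Let $Q$ and $\tilde Q$ be regular kernels whose principal eigenvalues are less than $1/2$.

(i) For all $\tau_1<\tau_2$, the increment $B(\tau_2)-B(\tau_1)$ is a.s.\ equal to a measurable function of the increments of $Z_Q$ on $[\tau_1,\tau_2]$.

(ii) If $Z_Q$ and $aZ_{\tilde Q}$ have the same law as processes for some $a>0$, then $a=1$ and $Q=\tilde Q$.
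\end{theorem}

We shall find a function $f$ for which $f(Z(1))$ depends only weakly on the remote past but still responds to a drift in $B$. Sums of $f$ over small increments of $Z$ then converge weakly in $L^2$ to a nonzero multiple of an increment of $B$. Once $B$ is known, \eqref{pred} reveals $Q$.

Every $F\in L^2(\G_1)$ has an It\^o representation $F=\E F+\int_{-\infty}^1\psi^F_s\,dB(s)$. Call $F$ \emph{increasing} if $F(B+\int_0^\cdot w)\ge F(B)$ a.s.\ for every step function $w\ge0$ with compact support. Then
\begin{equation}\label{pos}
\psi^F\ge0\quad\text{a.e.}
\end{equation}
To see this, condition $F$ on the increments of $B$ over a finite grid and smooth by the Ornstein--Uhlenbeck semigroup. The result is a smooth nondecreasing function of these increments. Its integrand is a conditional expectation of a partial derivative, hence nonnegative. Now pass to the limit in $L^2$. By \eqref{pos}, increasing variables have nonnegative covariance. This is the FKG inequality for Brownian motion; see \cite{Bar}.

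For regular $Q$, the variables $Y^t_{\eps,u}(x)$ are increasing. Indeed, extend $Q|_I$ to a bounded positive Lipschitz function on $\R$. The shift of $B$ adds a nonnegative drift to \eqref{sde}, so the comparison theorem applies. Stopping both solutions on leaving $I$ preserves their order. Hence $Z_\eps(1)$ and $Z(1)$ are increasing too.

Let $\mathcal C$ be the class of variables $F=f(Z(1))$, where $f\ge0$ is bounded, continuous and nondecreasing, and $\E F=1$. The constants in the next two lemmas do not depend on $F$, which is essential.

\begin{lemma}\label{harnack}
There are $C,\delta>0$ such that, for all $F\in\mathcal C$ and $u\ge2$,
\[
\E[F|\G_{-2}]\le C,\qquad\big\|\E[F|\G_{-u}]-\E[F|\xi_{0,u}]\big\|\le Cu^{-1/2-\delta}.
\]
\end{lemma}

\begin{proof}
Both bounds pass to $L^2$ limits. So it suffices to prove them for $F=f(Z_\eps(1))$ with $\E F=1$, uniformly in $\eps<1$.

\emph{Step 1: boundary conditions.} Let $\chi(y,z)=\1(y>z\text{ or }y=1)$. For $u\ge1$ and measurable $\eta:[0,1]\to[0,1]$ put
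\[
F_u(\eta)=f\Big(\eps^{-\theta}\int_0^1\!\!\int\big[\chi\big(Y^t_{\eps,t+u}(x),\eta(t)\big)-x\big]\nu(dx)\,dt\Big).
\]
This variable is $\G_{[-u,1]}$-measurable and increasing, and it is nonincreasing in $\eta$. By \eqref{flow}, $F=F_u(\eta_u)$, where the profile $\eta_u(t)=\xi_{t,t+u}$ is $\G_{-u}$-measurable. Put $F_u^+=F_u(0)$ and $F_u^-=F_u(1)$. These send all diffusions that are still moving at time $-u$ to $1$ and to $0$, respectively. Therefore
\[
F_u^-\le F_{2u}^-\le F\le F_{2u}^+\le F_u^+ .
\]

Let $\Lambda(y)=\int_0^ydx/Q(x)$. While a solution of \eqref{sde} is in $I$,
\[
d\Lambda(Y_v)=v^{-1/2}dB^t(v)-\tfrac12Q'(Y_v)\,dv/v .
\]
Consider the event
\[
K_u=\Big\{\inf_{0\le t\le u}\int_{-2u}^{-u}(t-s)^{-1/2}dB(s)>\Lambda(1)+\|Q'\|_\infty\Big\}.
\]
On $K_u$, for each $t\in[0,1]$ and each $x$, the diffusion is a.s.\ absorbed by lag $t+2u$. Thus $F^-_{2u}=F=F^+_{2u}$ on $K_u$. This event is increasing and independent of $F^\pm_u$. By scaling, its probability $c_0$ does not depend on $u$, and $c_0>0$ by the Cameron--Martin theorem. FKG and independence give
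\[
c_0\E F_2^+\le\E[F_2^+\1_{K_1}]\le\E F=1,\qquad\E(F^+_{2u}-F^-_{2u})\le(1-c_0)\,\E(F^+_u-F^-_u).
\]
The first inequality gives $\E[F|\G_{-2}]\le\E F_2^+\le1/c_0$. For a constant profile $y$ put $f_u(y)=\E F_u(y)$. This function is nonincreasing, and the second inequality gives, for some $\delta>0$,
\begin{equation}\label{osc}
f_u(0)-f_u(1)\le Cu^{-\delta},\qquad u\ge2 .
\end{equation}

\emph{Step 2: the profile is almost constant.} Fix $x\in I$ and distinct $t,t'\in[0,1]$, and let $\Delta=|t-t'|/u$. The processes $Y_v=Y^t_{t+u,t+v}(x)$ and $Y_v'=Y^{t'}_{t'+u,t'+v}(x)$, $v\ge u$, are both driven by $B^0(v)$. Let $T$ be the first time at which one of them is absorbed. Before $T$,
\[
d\langle Y-Y'\rangle_v\le C\big((Y_v-Y_v')^2+\Delta^2\big)\,dv/v .
\]
Since $\inf_IQ>0$, we have $\E\int_u^Tdv/v\le C\,\E\langle Y\rangle_\infty\le C$. The function $(z^2+\Delta^2)^{1/2}$ has second derivative at most $\Delta/(z^2+\Delta^2)$. So It\^o's formula gives $\E|Y_T-Y_T'|\le C\Delta$. Given the paths up to $T$, the two martingales end at different endpoints with probability $|Y_T-Y_T'|$. Therefore
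\begin{equation}\label{flat}
\P\big(\1(x>\eta_u(t))\ne\1(x>\eta_u(t'))\big)\le C|t-t'|/u .
\end{equation}

Let $\underline\eta$ and $\overline\eta$ be the infimum and supremum of $\eta_u(t)$ over dyadic $t\in[0,1]$. Sum \eqref{flat} over neighbouring points of finer and finer dyadic grids. This shows that the distribution functions of $\underline\eta$ and $\overline\eta$ are within $C/u$ of that of $\eta_u(0)$. Integrating \eqref{flat} in $x$ shows that $\eta_u$ is continuous in probability. So, almost surely, $\underline\eta\le\eta_u(t)\le\overline\eta$ for a.e.\ $t$.

Consequently both $\E[F|\G_{-u}]$ and $f_u(\xi_{0,u})$ lie between $f_u(\overline\eta)$ and $f_u(\underline\eta)$. By \eqref{osc} and the monotonicity of $f_u$,
\[
\big\|\E[F|\G_{-u}]-f_u(\xi_{0,u})\big\|^2\le Cu^{-\delta}\,\E\big[f_u(\underline\eta)-f_u(\overline\eta)\big]\le Cu^{-1-2\delta}.
\]
Replacing $f_u(\xi_{0,u})$ by $\E[F|\xi_{0,u}]$ can only decrease the left side.
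\end{proof}

\begin{lemma}\label{drift}
For all $F\in\mathcal C$, $\ \E[FZ(1)]\le1+C\,\E\big[F\,(B(1)-B(-2))\big]$.
\end{lemma}

\begin{proof}
Let $v<u$. The exponential martingale inequality gives
\[
\P(|Y^t_{v,u}(x)-x|\ge z)\le2\exp\big(-cz^2/\log(u/v)\big).
\]
By \eqref{flow}, a bound of the same form holds for $|\xi_{t,v}-\xi_{t,u}|$, conditionally on $\G_{t-u}$. The density of $\nu$ is bounded, so $G$ is Lipschitz. Hence
\[
\mathrm{Var}\big(v^{-\theta}G(\xi_{t,v})\mid\G_{t-u}\big)\le Cv^{-2\theta}\log(u/v).
\]
By \eqref{dual}, $s\mapsto(t-s)^{-\theta}G(\xi_{t,t-s})$, $s<t$, is a $(\G_s)$-martingale. The last bound, applied on fine partitions, shows that its It\^o integrand is at most $C(t-s)^{-\theta-1/2}$ in absolute value. Integrate over $t\in[0,1]$ and use $\theta<1/2$. This gives $|\psi^{Z_\eps(1)}|\le C$, and therefore $|\psi^{Z(1)}|\le C$.

By \eqref{pred}, $|\E[Z(1)|\G_{-2}]|\le1$. Since $F\ge0$, $\E F=1$ and $\psi^F\ge0$,
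\[
\E[FZ(1)]\le1+\int_{-2}^1\E[\psi^F_s\psi_s^{Z(1)}]\,ds\le1+C\int_{-2}^1\E\psi^F_s\,ds .
\]
The last integral equals $\E[F(B(1)-B(-2))]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
\emph{Step 1: only finitely many modes decay slowly.} Put $e_0(u)=1$, $\theta_0=0$ and $e_j(u)=\phi_j'(\xi_{0,u})$ for $j\ge1$. These variables form an orthonormal basis of the functions of $\xi_{0,u}$. For $F\in\mathcal C$ let $\alpha_j(u)=\E[Fe_j(u)]$ and $R_u=\E[F|\G_{-u}]-\E[F|\xi_{0,u}]$. By \eqref{dual},
\[
\alpha_j(2u)=2^{-\theta_j}\alpha_j(u)+\E[R_ue_j(2u)].
\]
By Lemma \ref{harnack}, the last terms have $\ell^2$ norm in $j$ at most $Cu^{-1/2-\delta}$, and $\sum_j\alpha_j(2)^2\le C$.

Let $J=\{j\ge0:\theta_j\le1/2\}$, a finite set. Decrease $\delta$ so that $\min_{j\notin J}\theta_j>1/2+\delta$, and iterate the recursion along $u=2,4,8,\dots$. The coefficients with $j\notin J$ have $\ell^2$ norm at most $Cu^{-1/2-\delta}$. For $j\in J$, the numbers $u^{\theta_j}\alpha_j(u)$ converge to a limit $\beta_j(F)$, with error at most $Cu^{\theta_j-1/2-\delta}$. Thus, uniformly in $F\in\mathcal C$ and in these $u$,
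\begin{equation}\label{modes}
|\beta_j(F)|\le C,\qquad\Big\|\E[F|\G_{-u}]-\sum_{j\in J}\beta_j(F)u^{-\theta_j}e_j(u)\Big\|\le Cu^{-1/2-\delta}.
\end{equation}

\emph{Step 2: cancelling the slow modes.} By Theorem \ref{tails}, for each $x\ge1$ there is $F_x=f_x(Z(1))\in\mathcal C$ with $f_x=0$ on $(-\infty,x]$. Then $\E[F_xZ(1)]\ge x$. The vectors $\beta(F_x)\in\R^J$ are bounded. Choose a basis $\beta(F_{x_1}),\dots,\beta(F_{x_N})$ of their span, and write $\beta(F_x)=\sum_ic_i(x)\beta(F_{x_i})$. The coefficients $c_i(x)$ are bounded. Put
\[
f=f_x-\sum_ic_i(x)f_{x_i},\qquad F=f(Z(1)).
\]
By \eqref{modes}, $\|\E[F|\G_{-u}]\|\le Cu^{-1/2-\delta}$ for $u\ge2$, with $C$ independent of $x$. In particular $\E F=0$.

For integers $k\le0$ let $P_kF=\E[F|\G_{k+1}]-\E[F|\G_k]$ and $\Delta_k=B(k+1)-B(k)$. By the Cauchy--Schwarz inequality, $\sum_{-2u\le k<-u}\|P_kF\|\le u^{1/2}\|\E[F|\G_{-u}]\|$. Hence $\sum_{k<-2}\|P_kF\|\le C$, uniformly in $x$. Since $|\E[F\Delta_k]|\le\|P_kF\|$, Lemma \ref{drift} gives
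\[
c_F:=\sum_{k\le0}\E[F\Delta_k]\ge\E\big[F_x(B(1)-B(-2))\big]-C\ge cx-C .
\]
Fix $x$ so large that $c_F>0$.

\emph{Step 3: recovering $B$.} For $D\in L^2(\G_1)$ and $h>0$, let $D^{i,h}$ be the same functional evaluated at the Brownian motion $h^{-1/2}(B(h(i+\cdot))-B(hi))$. Put $U_h(D)=h^{1/2}\sum_iD^{i,h}$, where the sum is over integers $i$ with $[ih,(i+1)h]\subset[\tau_1,\tau_2]$. In particular,
\begin{equation}\label{Uh}
U_h(F)=h^{1/2}\sum_if\Big(\frac{Z((i+1)h)-Z(ih)}{h^H}\Big).
\end{equation}
We claim that
\begin{equation}\label{weak}
U_h(F)\to c_F\big(B(\tau_2)-B(\tau_1)\big)\quad\text{weakly in }L^2,\qquad h\to0 .
\end{equation}

We use the projection method of Hannan \cite{Han}. If $P_kD=D$, the $D^{i,h}$ are martingale differences in $i$, so $\|U_h(D)\|\le(\tau_2-\tau_1)^{1/2}\|D\|$. We have $F=\sum_kP_kF$, with summable norms. It therefore suffices to prove, for each such $D$, that $U_h(D)$ tends weakly to $\E[D\Delta_k](B(\tau_2)-B(\tau_1))$. By the same bound we may assume that $D$ is $\G_{[-m,k+1]}$-measurable for some $m>|k|$, since conditioning on this $\sigma$-field preserves $P_kD=D$.

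The variables $\mathcal E=\exp(\int w\,dB-\frac12\int w^2)$, with $w$ continuous and compactly supported, span a dense subspace of $L^2$. Put $w_i(s)=h^{1/2}w(h(i+s))$. Rescaling and expanding the exponential gives, uniformly in $i$,
\[
\E[\mathcal ED^{i,h}]=\E\Big[D\exp\Big(\int_{-m}^1w_i\,dB-\frac12\int_{-m}^1w_i^2\Big)\Big]=h^{1/2}w(ih)\,\E[D\Delta_k]+o(h^{1/2}).
\]
Hence
\[
\E[\mathcal EU_h(D)]\to\E[D\Delta_k]\int_{\tau_1}^{\tau_2}w=\E[D\Delta_k]\ \E\big[\mathcal E\,(B(\tau_2)-B(\tau_1))\big].
\]
This proves \eqref{weak}. The square integrable functions of the increments of $Z$ on $[\tau_1,\tau_2]$ form a closed subspace of $L^2$, which is therefore weakly closed. It contains the variables \eqref{Uh}. As $c_F>0$, part (i) follows.

\emph{Step 4: recovering $Q$.} Mark the objects belonging to $\tilde Q$ with a tilde. The indices of $Z$ and $a\tilde Z$ agree, so $\theta=\tilde\theta$. The variables $\tilde F_x=f_x(a\tilde Z(1))$ belong to $\tilde{\mathcal C}$. Repeat Step 2 with the longer vectors $(\beta(F_x),\tilde\beta(\tilde F_x))$. This gives one function $f$ for which \eqref{weak} holds both for $(Z,B)$ and for $(a\tilde Z,\tilde B)$, with positive constants.

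In the two cases, \eqref{Uh} is the same functional of paths that have the same law. So the weak limits are also the same functional of the path. Comparing their norms shows that the two constants are equal. Therefore $(Z,B)$ and $(a\tilde Z,\tilde B)$ have the same joint law, and we may assume that they coincide.

Now \eqref{pred} with $u=0$ gives $G(\xi_{t,t})=a\tilde G(\tilde\xi_{t,t})$ a.s., for almost every $t>0$. Both thresholds are uniform, and both functions are continuous and decreasing. Hence $G=a\tilde G$. Each of $G$ and $\tilde G$ decreases by exactly $1$ on $[0,1]$, so $a=1$. Finally, \eqref{eig} reads
\[
Q^2(y)=-\frac{2\theta}{G'(y)}\int_0^yG(z)\,dz ,
\]
so $Q=\tilde Q$.
\end{proof}

\section{Examples}

\noindent{\it 1. Threshold kernel.} Let $Q=\kappa\1_{(0,1)}$, a kernel of the type considered in \cite[Section 5]{GS}. Then $X_t$ is the weighted walk $\mu+\kappa\sum_jb_j\zeta_{t-j}$, stopped when it leaves $(0,1)$. Here $\phi$ is proportional to $\sin\pi x$, and $\theta=\kappa^2\pi^2/2$. For $\kappa<1/\pi$,
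\[
H=1-\frac{\kappa^2\pi^2}2,\qquad Z(\tau)=\frac12\lim_{\eps\to0}\eps^{-\theta}\int_0^\tau\cos(\pi\xi_{t,\eps})\,dt .
\]
For $\kappa>1/\pi$ the memory is short. Thus larger coefficients give shorter memory.

Suppose also that $b_j=(j+1)^{-1/2}$ and $\E|\zeta_0|^3<\infty$. Then the slowly varying factor tends to a constant. Indeed, put $v_k=\E[\sin\pi M_k;M_k\in I]\asymp p_k$ and $d_k=1-p_{k+1}/p_k$. Taylor's formula, with H\"older's inequality on the event of leaving $I$ at step $k$, gives
\[
v_{k+1}/v_k=1-\theta b_k^2+O\big(k^{-3/2}+k^{-1/2}d_k^{2/3}\big).
\]
By \eqref{apriori}, $\sum_{K\le k<2K}d_k\le C$. So the errors over such a block add up to $O(K^{-1/6})$, and they are summable. Since $v_k/p_k$ converges, $p_k\sim ck^{-\theta}$. At the transition point $\kappa=1/\pi$, Theorem \ref{short} then gives $\E S_n^2\sim cn\log^2n$.

\medskip
\noindent{\it 2. Wright--Fisher kernel.} Let $Q(x)=\kappa\sqrt{x(1-x)}$ on $I$. This kernel is continuous on $\R$ and satisfies (A1) with $\gamma=1/2$. Now $\phi$ is proportional to $x(1-x)$, $\theta=\kappa^2$, and $\nu$ is uniform. For $\kappa^2<1/2$, Theorems \ref{main} and \ref{tails} apply with
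\[
H=1-\kappa^2,\qquad Z(\tau)=\lim_{\eps\to0}\eps^{-\kappa^2}\int_0^\tau\Big(\frac12-\xi_{t,\eps}\Big)dt .
\]

\medskip
\noindent{\it 3. Limits with a prescribed index.} Fix $H\in(1/2,1)$. Multiplying a kernel by $\kappa$ multiplies $\theta$ by $\kappa^2$. So every regular kernel has exactly one positive multiple with $\theta=1-H$. Scaled to unit variance at time $1$, all the corresponding limits have the covariance of fractional Brownian motion with index $H$. By Theorem \ref{rigid}, two of them have the same law only if the original kernels are proportional.

\end{document}
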